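# BILEVEL STRONG VECTOR EQUILIBRIUM PROBLEMS WITH NONCONVEX LOWER LEVEL SOLUTION SETS: A TRIANGLE CONDITION FOR EXISTENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Capătă's existence theorems for bilevel strong vector equilibrium problems on compact convex sets use a pseudomonotonicity hypothesis which makes the lower level solution set closed and convex. We replace it by a weaker condition on triangles, under which this set may be nonconvex or nonclosed. When the lower level is monotone, convex and semicontinuous, with values in a locally convex space, and the upper level is a continuous strictly monotone scalar variational inequality, a triangle condition is necessary for solvability on all compact convex subsets. It is also sufficient if the lower level is strictly convex. As an application in locally convex spaces, such a variational inequality is solvable over the efficient set of finitely many continuous convex criteria on every compact convex subset if and only if this is true on every triangle.

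**Keywords.** Bilevel problem; Strong vector equilibrium problem; Efficient set; Variational inequality; Fan's lemma.

## 1. INTRODUCTION

Equilibrium problems originate in Fan's minimax inequality [1], and they provide a common form for optimization problems, variational inequalities and games [2]. In a bilevel equilibrium problem, the feasible set consists of the solutions of another equilibrium problem. Moudafi [3] studied the scalar monotone case. Chadli, Ansari and Al-Homidan [4] treated weak vector problems, and Capătă [5] introduced the strong version.

Let $K$ be a compact convex set, let $C$ be an ordering cone in a space $Y$, put $C_0=C\setminus\{0\}$, and let $\Phi,\psi:K\times K\to Y$. The problem of [5] is

$$(BSVEP)\qquad \text{find } \bar x\in S \text{ such that } \Phi(\bar x,y)\notin -C_0 \text{ for all } y\in S,$$

where

$$S=\{x\in K\mid \psi(x,y)\notin -C_0 \text{ for all } y\in K\}.$$

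Both main results of that paper, [5, Theorems 3.1 and 3.2], assume that, for all $x,y\in K$,

$$\psi(x,y)\notin -C_0\quad\Longrightarrow\quad \psi(y,x)\in -C. \tag{1.1}$$

This condition comes from the single level theory (see, e.g., [6]). It says that any two points are comparable at the lower level, so it excludes trade-offs between criteria. Together with the other hypotheses of [5], it forces $S$ to be closed and convex (Corollary 3.2 below). Convexity of the lower level solution set also underlies recent work on hierarchical monotone variational inequalities, such as [7].

For nonconvex $S$, the closest results known to us exclude cycles of improvements at the upper level. This is the case for optimization over an efficient set [8] and for cyclically antimonotone bifunctions [9]. Even a strictly monotone variational inequality can have such cycles, and it can be unsolvable over a compact efficient set (Example 5.1).

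The aim of this paper is to find a substitute for (1.1) which permits both trade-offs and cycles. The configuration to be excluded is a point $x\in\operatorname{co}\{u,v,w\}$ such that

- $u$ and $v$ improve on $x$ at the upper level, and neither is dominated by $x$ at the lower level;
- $w$ dominates $x$ at the lower level.

We call this an *obstruction*; Definition 3.1 specifies the cones used in the comparisons. The hypotheses of [5] rule out obstructions. The main step, Lemma 3.1, shows that this condition on pairs $u,v$ controls all convex combinations of the lower level solutions that improve on $x$.

We also prove converse results, for upper levels given by strictly monotone scalar variational inequalities. The idea of testing a hypothesis by solvability on all compact convex subsets is taken from John [10], who characterized proper quasimonotonicity in this way for single level Minty inequalities.

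Section 2 collects notation and two classical tools. Section 3 contains two existence theorems. The first implies both theorems of [5], once a convexity assumption used there is made explicit. The second requires continuity of $\psi$ and locally convex spaces, but does not enlarge the lower level cone. Section 4 shows that, for the variational inequalities just mentioned and a monotone convex lower level, an obstruction produces a triangle on which the problem is unsolvable. Section 5 deals with efficient sets of finitely many continuous convex criteria, which need not be closed.

## 2. PRELIMINARIES

Throughout, $X$ and $Y$ are real Hausdorff topological vector spaces, $K\subseteq X$ is nonempty, compact and convex, and $C\neq\{0\}$ is a closed convex cone in $Y$ with dual cone $C^*$. As in [5], we assume that

$$C^\sharp=\{\lambda\in Y^*\mid \lambda(c)>0\text{ for all }c\in C_0\}\neq\emptyset.$$

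Hence $C$ is pointed and $C+C_0\subseteq C_0$. The symbol $c^*$ denotes an element of $C^\sharp$, and $\lambda\psi$ stands for $\lambda\circ\psi$.

Segments are written $[x,y]$, $(x,y]$ and $(x,y)$. A *triangle* is the convex hull of three affinely independent points, and $\operatorname{ri}$ denotes the relative interior. For a nonempty compact convex set $L\subseteq K$, the problem *on $L$* is obtained by restricting $\Phi$ and $\psi$ to $L\times L$. Its lower level solution set is $S(L)$.

**Definition 2.1.** A nonempty open convex cone $H\subseteq Y$ with $0\notin H$ is called

- (i) *compatible* if $C\subseteq\operatorname{cl}H$;
- (ii) *dilating* if $C_0\subseteq H$.

Dilating cones go back to Henig [11], and they are compatible. The half-space $\{c^*>0\}$ is dilating, while $\operatorname{int}C$ is compatible whenever it is nonempty. A compatible cone satisfies $H+\operatorname{cl}H\subseteq H$ and $H\cap(-\operatorname{cl}H)=\emptyset$.

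**Definition 2.2.** A function $F:K\to Y$ is called

- (i) *$C$-upper semicontinuous* at $x$ if, for each neighbourhood $V$ of $F(x)$, one has $F(x')\in V-C$ for all $x'\in K$ near $x$;
- (ii) *$C$-lower semicontinuous* if $-F$ is $C$-upper semicontinuous;
- (iii) *$C$-convex* if $tF(x)+(1-t)F(y)-F(tx+(1-t)y)\in C$ for all $x\ne y$ and $t\in(0,1)$;
- (iv) *strictly $C$-convex* if the expression in (iii) always lies in $\operatorname{int}C$.

Let $H$ be compatible. If $F$ is $C$-upper semicontinuous on $K$, then $F^{-1}(-H)$ is open in $K$. If $F$ is $C$-lower semicontinuous, then $F^{-1}(H)$ is open in $K$.

A bifunction $\psi$ is *$C$-monotone* if $\psi(x,y)+\psi(y,x)\in-C$ for all $x,y$, and *$C$-antimonotone* if $-\psi$ is $C$-monotone. A real bifunction $g$ is *essentially quasimonotone* if $\sum_i t_ig(y_i,x)\le0$ for every convex combination $x=\sum_i t_iy_i$ in $K$.

We name two groups of hypotheses.

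**(A)** $\Phi$ is $C$-upper semicontinuous in its first argument and $C$-convex in its second, and $\Phi(x,x)\in C$ for all $x$.

**(M)** $\psi$ is $C$-monotone and vanishes on the diagonal. It is $C$-convex and $C$-lower semicontinuous in its second argument. For all $x,y\in K$, the function $t\in[0,1]\mapsto\psi(x+t(y-x),y)$ is $C$-upper semicontinuous at $0$.

**Lemma 2.1** ([12]). *Let $\Gamma(y)$, $y\in K$, be closed subsets of $K$ such that $\operatorname{co}\{y_1,\dots,y_n\}\subseteq\bigcup_i\Gamma(y_i)$ for all $y_1,\dots,y_n\in K$. Then $\bigcap_{y\in K}\Gamma(y)\ne\emptyset$.*

**Lemma 2.2** ([13, 14]). *A set-valued self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point if its graph is closed and its values are nonempty and convex.*

## 3. MAIN RESULTS

Fix any dilating cone $G$, for instance $G=\{c^*>0\}$, and put

$$P(x)=\{z\in K\mid\Phi(x,z)\in-G\}.$$

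A point $\bar x\in S$ with $P(\bar x)\cap S=\emptyset$ solves (BSVEP). Hypothesis (A) is used only through the following consequences:

$$P(x)\text{ is convex},\qquad x\notin P(x),\qquad \{x\in K\mid z\in P(x)\}\text{ is open in }K. \tag{3.1}$$

Define

$$U(x)=\{u\in K\mid \psi(u,x)\notin-C_0,\ \text{and } u\in(x,z]\text{ for some }z\in P(x)\}.$$

When (A) holds and $\Phi(x,x)=0$, this is simply the set of $u$ with $\Phi(x,u)\in-G$ and $\psi(u,x)\notin-C_0$. Under (A),

$$S\cap P(x)\subseteq U(x),\qquad x\notin\operatorname{co}U(x). \tag{3.2}$$

The inclusion follows from the definition of $S$. The second relation holds because $x\in\operatorname{co}U(x)$ would give $x\in\operatorname{co}P(x)$ after rescaling the coefficients.

**Definition 3.1.** Let $E\subseteq Y$. An *$E$-obstruction* is a quadruple $(x,u,v,w)$ of points of $K$ such that

$$u,v\in U(x),\qquad x\in\operatorname{co}\{u,v,w\},\qquad \psi(x,w)\in-E.$$

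The case $u=v$ is allowed. A $C_0$-obstruction is simply called an *obstruction*.

This definition does not involve $S$. An obstruction for the problem on a compact convex subset of $K$ is also one for the problem on $K$.

The next lemma makes no continuity, convexity or monotonicity assumption on $\psi$.

**Lemma 3.1.** *Suppose that (A) holds and that there is no obstruction. Then $U(x)\cap(x,z]\neq\emptyset$ for every $x\in K$ and every $z\in\operatorname{co}(S\cap P(x))$.*

*Proof.* Let $z\in\operatorname{co}\{u_1,\dots,u_n\}$ with $u_i\in S\cap P(x)$. By (3.1), $z\in P(x)$ and $z\neq x$. We use induction on $n$, simultaneously for all $x$. If $n=1$, then $z\in U(x)$ by (3.2).

For $n>1$, write $z=(1-\theta)z'+\theta u_n$, where $z'\in\operatorname{co}\{u_1,\dots,u_{n-1}\}$ and $\theta\in[0,1]$. By (3.1), there is $t\in(0,1)$ such that $x'=(1-t)x+tz$ satisfies $u_i\in P(x')$ for every $i$. The induction hypothesis at $x'$ gives a point

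$$u=x'+r(z'-x')\in U(x'),\qquad 0<r\le1.$$

Also $u_n\in U(x')$. The identity

$$(1-t)(x-x')+\frac{t(1-\theta)}{r}(u-x')+t\theta(u_n-x')=0$$

shows that $x'\in\operatorname{co}\{u,u_n,x\}$. Since $(x',u,u_n,x)$ is not an obstruction, $\psi(x',x)\notin-C_0$. Together with $x'\in(x,z]$, this means that $x'\in U(x)$. $\square$

**Theorem 3.1.** *Let $H$ be a compatible cone, and assume that:*

- (i) *$\Phi$ satisfies (A);*
- (ii) *$\psi$ is $C$-lower semicontinuous in its second argument, and $\sum_it_i\psi(y_i,x)\in-\operatorname{cl}H$ for every convex combination $x=\sum_it_iy_i$ in $K$;*
- (iii) *for each $x\in K\setminus S$ there is $y\in K$ with $\psi(y,x)\in H$;*
- (iv) *there is no $(C_0\cup H)$-obstruction.*

*Then (BSVEP) has a solution.*

*Proof.* For $y\in K$, set

$$\Gamma(y)=\{x\in K\mid\psi(y,x)\notin H\ \text{ and }\ y\notin S\cap P(x)\}.$$

These sets are closed by (ii) and (3.1). Suppose that the covering condition of Lemma 2.1 fails. Then some convex combination $x=\sum_it_iy_i$, with all $t_i>0$, belongs to none of the sets $\Gamma(y_i)$.

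Let $I=\{i\mid\psi(y_i,x)\in H\}$. For $i\notin I$, we have $y_i\in S\cap P(x)$. The set $I$ is nonempty by (3.1), and its complement is nonempty by (ii). Grouping the terms gives $x\in(y,z)$, where $y=\sum_{i\in I}\tau_iy_i$ is a convex combination and $z\in\operatorname{co}(S\cap P(x))$.

Choose $s\in(0,1)$ so small that $w=(1-s)x+sy$ satisfies $\psi(y_i,w)\in H$ for all $i\in I$. By (ii),

$$(1-s)\psi(x,w)+s\sum_{i\in I}\tau_i\psi(y_i,w)\in-\operatorname{cl}H,$$

and therefore $\psi(x,w)\in-H$. Lemma 3.1 provides $u\in U(x)\cap(x,z]$. Since $x\in(u,w)$, the quadruple $(x,u,u,w)$ is an $H$-obstruction. This contradicts (iv).

Lemma 2.1 now gives $\bar x\in\bigcap_y\Gamma(y)$. By (iii), $\bar x\in S$, and by construction $S\cap P(\bar x)=\emptyset$. $\square$

For monotone lower levels, conditions (ii) and (iii) follow from the usual Minty argument.

**Corollary 3.1.** *Suppose that (A) and (M) hold. Then (BSVEP) has a solution in each of the following cases:*

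- (a) *for some dilating cone $H$, there is no $H$-obstruction;*
- (b) *$\operatorname{int}C\ne\emptyset$, $\psi$ is strictly $C$-convex in its second argument, and there is no obstruction.*

*Proof.* In case (b), take $H=\operatorname{int}C\subseteq C_0$. Condition (iv) then holds in both cases. If $x=\sum_it_iy_i$ is a convex combination, convexity gives $\sum_it_i\psi(x,y_i)\in C$. Monotonicity yields $\sum_it_i\psi(y_i,x)\in-C$, which proves (ii).

Let $x\notin S$, and choose $y$ with $\psi(x,y)\in-C_0$. In case (a), $\psi(x,y)\in-H$. In case (b), the same holds after replacing $y$ by $(x+y)/2$. For small $t\in(0,1)$, the point $x_t=x+t(y-x)$ thus satisfies $\psi(x_t,y)\in-H$. From

$$t\psi(x_t,y)+(1-t)\psi(x_t,x)\in C$$

we obtain $\psi(x_t,x)\in H$, which proves (iii). $\square$

**Corollary 3.2.** *Suppose that (A) and (1.1) hold, together with one of the following:*

- (a) *$\psi$ satisfies (M);*
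- (b) *$\psi$ is $C$-antimonotone and $C$-lower semicontinuous in its second argument, and $c^*\psi$ is essentially quasimonotone.*

*Then Theorem 3.1 applies with $H=\{c^*>0\}$. Moreover, $S$ is closed and convex.*

*Proof.* Put $g=c^*\psi$. In case (a), conditions (ii) and (iii) were just verified. In case (b), condition (ii) is assumed, and (iii) follows from $g(y,x)\ge-g(x,y)$. In both cases,

$$\sum_it_ig(x,y_i)\ge0\quad\text{for every convex combination }x=\sum_it_iy_i. \tag{3.3}$$

Suppose that $(x,u,v,w)$ is an $H$-obstruction. By (3.2), $w$ has positive weight in the representation of $x$. By (1.1), $g(x,u)\le0$ and $g(x,v)\le0$, while $g(x,w)<0$. This contradicts (3.3), so (iv) holds.

By (1.1) and (iii), $S=\{x\mid g(y,x)\le0\text{ for all }y\in K\}$. This set is closed, and in case (a) it is clearly convex.

In case (b), antimonotonicity gives $g(u,\cdot)\ge0$ for each $u\in S$. Let $z\in\operatorname{co}S$ and $y\in K$. Essential quasimonotonicity then implies $g(y,(1-s)z+sy)\le0$ for $s\in(0,1)$. Letting $s\downarrow0$ gives $g(y,z)\le0$, so $z\in S$. $\square$

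**Remark 3.1.** Case (b) contains [5, Theorem 3.1], because the proper $C$-semicontinuity assumed there implies $C$-semicontinuity. Case (a) contains [5, Theorem 3.2], read with the $C$-convexity of $\psi(x,\cdot)$ that its proof uses. That assumption is missing from the printed statement and cannot be dropped: for $K=[0,1]$, $C=\mathbb R_+$ and $\psi(x,y)=-|x-y|$, the printed hypotheses on $\psi$ hold, but $S=\emptyset$.

Our second approach keeps the original cone at the lower level and needs no strict convexity. It starts from a domination property, proved by the price adjustment device of general equilibrium theory [15].

**Lemma 3.2.** *Let $X$ and $Y$ be locally convex, and let $\psi$ be continuous on $K\times K$ and satisfy (M). For each $x\in K$ there is $s\in\operatorname{cl}S$ with $\psi(x,s)\in-C$.*

*Proof.* Let $\Lambda$ be the convex hull of a nonempty finite subset of $C^\sharp$. On $\Lambda\times K$, consider the map

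$$(\lambda,s)\longmapsto \operatorname*{argmax}_{\mu\in\Lambda}\mu\psi(x,s)\ \times\ \operatorname*{argmin}_{y\in K}\lambda\psi(s,y).$$

Its graph is closed and its values are nonempty and convex, so it has a fixed point $(\lambda,s)$. Then $\lambda\psi(s,y)\ge0$ for all $y\in K$, whence $s\in S$. For every $\mu\in\Lambda$,

$$\mu\psi(x,s)\le\lambda\psi(x,s)\le-\lambda\psi(s,x)\le0.$$

Thus the compact sets $\{s\in\operatorname{cl}S\mid\mu\psi(x,s)\le0\}$, $\mu\in C^\sharp$, have the finite intersection property. Let $s$ be a common point. Since $C^*+\varepsilon c^*\subseteq C^\sharp$ for $\varepsilon>0$, we have $\mu\psi(x,s)\le0$ for all $\mu\in C^*$. The separation theorem gives $\psi(x,s)\in-C$. $\square$

Put

$$\widehat S=\{x\in\operatorname{cl}\operatorname{co}S\mid\psi(x,s)=0\text{ for some }s\in\operatorname{cl}S\}.$$

**Theorem 3.2.** *Let $X$ and $Y$ be locally convex, and assume that:*

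- (i) *$\Phi$ satisfies (A);*
- (ii) *$\psi$ is continuous on $K\times K$ and satisfies (M);*
- (iii) *there is no obstruction.*

*Then some $\bar x\in\widehat S$ satisfies $\Phi(\bar x,y)\notin-C_0$ for all $y\in S$. In particular, (BSVEP) has a solution if $\widehat S=S$.*

*Proof.* By Lemma 3.2, the compact convex set $L=\operatorname{cl}\operatorname{co}S$ is nonempty. The set $\widehat S$ contains $S$, and it is compact because it is the projection of a closed subset of $L\times\operatorname{cl}S$.

Suppose that the conclusion fails. Then there are $u_1,\dots,u_n\in S$ such that the relatively open sets $O_i=\{x\in L\mid u_i\in P(x)\}$ cover $\widehat S$. Put $O_0=L\setminus\widehat S$. As in Browder's method [16], take a continuous partition of unity $\rho_0,\dots,\rho_n$ on $L$ with $\operatorname{supp}\rho_i\subseteq O_i$. Let $N=\operatorname{supp}\rho_0$.

The bifunction $\psi$ has no zero on the compact set

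$$\{(x,s)\in N\times\operatorname{cl}S\mid\psi(x,s)\in-C\}.$$

Hence $c^*\psi\le-\delta$ on this set for some $\delta>0$. By Lemma 3.2, the sets

$$W(x)=\{w\in L\mid\psi(x,w)\in-C,\ c^*\psi(x,w)\le-\delta\},\qquad x\in N,$$

are nonempty. They are convex, and $W$ has closed graph. Define

$$R(x)=\sum_{i=1}^n\rho_i(x)u_i+\rho_0(x)W(x),\qquad x\in L,$$

omitting the last term when $\rho_0(x)=0$. The values of $R$ are nonempty convex subsets of $L$, and its graph is closed because $L$ is compact. Lemma 2.2 gives $x\in R(x)$.

If $\rho_0(x)=0$, then $x\in\operatorname{co}P(x)$, contrary to (3.1). If $\rho_0(x)=1$, then $x\in W(x)$, contrary to $\psi(x,x)=0$. Therefore $x\in(z,w)$ for some $z\in\operatorname{co}(S\cap P(x))$ and $w\in W(x)$. By Lemma 3.1, there is $u\in U(x)\cap(x,z]$. Then $(x,u,u,w)$ is an obstruction, which contradicts (iii). $\square$

**Example 3.1.** Let $K=[0,1]$, $C=\mathbb R^2_+$, $c^*=(1,1)$, $G=H=\{c^*>0\}$, and

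$$\psi(x,y)=(y-x)(x,\,x-1).$$

This bifunction is continuous and satisfies (M), and $S=(0,1)$ is not closed.

For $\Phi(x,y)=(2x-1)(y-x)(1,1)$ we have $c^*\Phi=2c^*\psi$. An $H$-obstruction would make the affine function $c^*\psi(x,\cdot)$ negative at $u,v,w$, and hence at $x$. So there is none, and Corollary 3.1(a) applies.

For $\Phi(x,y)=(y-x)(1,1)$, the problem has no solution, since $S$ has no least element. Yet there is no obstruction: one would require $u<x<w$ and $\psi(x,w)\in-C_0$, and the latter forces $x=0$. Thus $C_0\cup H$ cannot be replaced by $C_0$ in Theorem 3.1, nor $\widehat S$ by $S$ in Theorem 3.2.

## 4. VARIATIONAL INEQUALITIES AT THE UPPER LEVEL

In this section, $Y$ is locally convex and $\psi$ satisfies (M). We first put an obstruction into a convenient form.

**Lemma 4.1.** *Let $(x,u,v,w)$ be an obstruction, and let $a$ be a linear functional with $a(z-x)<0$ for all $z\in P(x)$. Then $\Delta_0=\operatorname{co}\{u,v,w\}$ is a triangle, $x\in\operatorname{ri}\Delta_0$, and there are $p,q\in\Delta_0$ such that*

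$$\begin{gathered}x\in(p,q),\qquad a(p-q)=0,\qquad a(w-x)>0,\\ \psi(x,p)\notin C,\qquad\psi(x,q)\notin C,\qquad\psi(x,w)\in-C_0.\end{gathered}\tag{4.1}$$

*Proof.* Write $x=\alpha u+\beta v+\gamma w$ as a convex combination. Since $w\ne x$, we have $\alpha+\beta>0$. Both $a(u-x)$ and $a(v-x)$ are negative, so $\gamma>0$ and $a(w-x)>0$.

Choose $p=\theta u+(1-\theta)w$ and $q=\sigma v+(1-\sigma)w$, with $\theta,\sigma\in(0,1)$, so that $a(p-x)=a(q-x)=0$. For some real $\gamma'$,

$$\frac\alpha\theta(p-x)+\frac\beta\sigma(q-x)+\gamma'(w-x)=0. \tag{4.2}$$

Applying $a$ shows that $\gamma'=0$.

If $\psi(x,p)\in C$, convexity gives

$$\theta\psi(x,u)\in\psi(x,p)-(1-\theta)\psi(x,w)+C\subseteq C_0.$$

Monotonicity then gives $\psi(u,x)\in-C_0$, contrary to $u\in U(x)$. Hence $\psi(x,p)\notin C$, and likewise $\psi(x,q)\notin C$. In particular, $p,q\neq x$.

By (4.2), it follows that $\alpha,\beta>0$ and $x\in(p,q)$. As $a(w-x)>0$, the points $p,q,w$ are affinely independent, and so are $u,v,w$. $\square$

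We now consider upper levels of the following kind.

**(V)** $\Phi(x,y)=\langle T(x),y-x\rangle e$, where $e\in C_0$ and $T:K\to X^*$. The function $x\mapsto\langle T(x),y-x\rangle$ is continuous for each $y\in K$, and $\langle T(x)-T(y),x-y\rangle>0$ whenever $x\ne y$.

Then (A) holds, and $P(x)=\{z\in K\mid\langle T(x),z-x\rangle<0\}$ for every choice of $G$. The problem on $L$ asks for $\bar x\in S(L)$ with $\langle T(\bar x),y-\bar x\rangle\ge0$ for all $y\in S(L)$.

**Lemma 4.2.** *Assume (V). Let $\Delta\subseteq K$ be a triangle, and let $x\in\operatorname{cl}\operatorname{co}S(\Delta)\setminus S(\Delta)$ satisfy $\langle T(x),y-x\rangle\ge0$ for all $y\in\Delta$. Then the problem on $\Delta$ has no solution.*

*Proof.* A solution $\bar x$ would satisfy both $\langle T(\bar x),x-\bar x\rangle\ge0$ and $\langle T(x),\bar x-x\rangle\ge0$. Strict monotonicity would give $\bar x=x\notin S(\Delta)$. $\square$

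**Lemma 4.3.** *Assume (V). Let $\Delta_0\subseteq K$ be a triangle, and let $x\in\operatorname{ri}\Delta_0$ and $p,q,w\in\Delta_0$ satisfy (4.1) with $a=T(x)$. Then the problem has no solution on some triangle contained in $\Delta_0$.*

*Proof.* By separation, $\lambda\psi(x,p)<0$ for some $\lambda\in C^*$. By the last condition in (M), there is $p'\in(x,p)$ with $\lambda\psi(p',p)<0$.

Since $p'\in\operatorname{ri}\Delta_0$, the convex function $\lambda\psi(p',\cdot)$ has an affine minorant $\ell_1$ on $\Delta_0$ with $\ell_1(p')=0$. As $\ell_1(p)<0$, this minorant is positive on $(p',q]$.

In the same way, we find $\mu\in C^*$, $q'\in(x,q)$, and an affine minorant $\ell_2$ of $\mu\psi(q',\cdot)$ which vanishes at $q'$ and is positive on $(q',p]$.

Both minorants are positive at $x$. Choose $w'\in(x,w]$ at which both are positive, and put $\Delta=\operatorname{co}\{p',q',w'\}$. For $y\in\Delta\setminus\{p'\}$, we have $\lambda\psi(p',y)\ge\ell_1(y)>0$. Therefore $p'\in S(\Delta)$, and similarly $q'\in S(\Delta)$. Thus $x\in\operatorname{co}S(\Delta)$.

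On the other hand, convexity gives $\psi(x,w')\in-C_0$, so $x\notin S(\Delta)$. By (4.1), $\langle T(x),\cdot-x\rangle\ge0$ on $\Delta$. Lemma 4.2 completes the proof. $\square$

**Theorem 4.1.** *Let $Y$ be locally convex, assume (M) and (V), and consider the statements:*

- (a) *(BSVEP) is solvable on every nonempty compact convex subset of $K$;*
- (b) *(BSVEP) is solvable on every triangle in $K$;*
- (c) *there is no obstruction.*

*Then* (a) $\Rightarrow$ (b) $\Rightarrow$ (c). *If $\operatorname{int}C\neq\emptyset$ and $\psi$ is strictly $C$-convex in its second argument, the three statements are equivalent.*

*Proof.* The first implication is immediate, and the second follows from Lemmas 4.1 and 4.3. Under strict convexity, (c) implies (a) by Corollary 3.1(b), applied on each subset. $\square$

Example 3.1 shows that (b) and (c) do not imply (a) under (M) and (V) alone.

## 5. EQUILIBRIA OVER AN EFFICIENT SET

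Let $X$ be locally convex, $Y=\mathbb R^m$ and $C=\mathbb R^m_+$. Let $f=(f_1,\dots,f_m):K\to\mathbb R^m$ have continuous convex components, and put

$$\psi(x,y)=f(y)-f(x).$$

This bifunction is continuous and satisfies (M), and $S(L)$ is the efficient set of $f$ on $L$. Inequalities between vectors are understood componentwise. For each $z\in L$, there is $s\in S(L)$ with $f(s)\le f(z)$: it suffices to minimize $\sum_jf_j$ over $\{y\in L\mid f(y)\le f(z)\}$.

The following lemma describes the points of $\widehat S\setminus S$.

**Lemma 5.1.** *Let $\bar x\in\widehat S\setminus S$, and put*

$$F=\{y\in K\mid f(y)\le f(\bar x)\},\qquad J=\{j\mid f_j\text{ is constant on }F\}.$$

- (i) *If $y\in K$ and $f_i(y)<f_i(\bar x)$ for some $i\in J$, then $f_j(y)>f_j(\bar x)$ for some $j\in J$.*
- (ii) *There exist $y\in K$ and $i\in J$ with $f_i(y)<f_i(\bar x)$.*

*Proof.* By averaging, choose $w_0\in F$ with $f_j(w_0)<f_j(\bar x)$ for all $j\notin J$. If $y$ violated (i), then $(1-\varepsilon)w_0+\varepsilon y$ would lie in $F$ for small $\varepsilon>0$. Its $f_i$-value would be below $f_i(\bar x)$, contrary to $i\in J$.

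Since $f(\bar x)=f(s)$ for some $s\in\operatorname{cl}S$, there is $y\in S$ with $f_j(y)>f_j(w_0)$ for all $j\notin J$. At least one such index exists, because $\bar x\notin S$. As $y$ is efficient, $f_i(y)<f_i(w_0)$ for some $i$. Necessarily $i\in J$, and (ii) follows. $\square$

**Theorem 5.1.** *In the setting of this section, suppose that $\Phi$ satisfies (A) and that there is no obstruction. Then (BSVEP) has a solution in each of the following cases:*

- (i) *$S$ is closed;*
- (ii) *$m\le2$;*
- (iii) *all components of $f$, with at most one exception, are strictly convex.*

*Proof.* By Theorem 3.2, it suffices to show that $\widehat S=S$. In case (i), every point of $\widehat S$ has the same $f$-value as an efficient point, and so is efficient.

If $\bar x\in\widehat S\setminus S$, Lemma 5.1 shows that $J$ has at least two elements. Since $\bar x\notin S$, some index lies outside $J$, and the convex set $F$ has more than one point. These facts exclude (ii) and (iii). $\square$

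For strictly monotone variational inequalities, solvability on triangles is enough without any of these three restrictions.

**Theorem 5.2.** *Let $X$ be locally convex, let $f:K\to\mathbb R^m$ have continuous convex components, and let $T$ be as in (V). The following statements are equivalent:*

- (a) *for every nonempty compact convex $L\subseteq K$, there is $\bar x\in S(L)$ with $\langle T(\bar x),y-\bar x\rangle\ge0$ for all $y\in S(L)$;*
- (b) *the same holds for every triangle $L\subseteq K$.*

*In cases* (ii) *and* (iii) *of Theorem 5.1, both are equivalent to the absence of obstructions.*

*Proof.* The last assertion follows from Theorems 4.1 and 5.1, and (a) clearly implies (b). Assume (b). Since the hypotheses pass to subsets, it suffices to solve the problem on $K$.

By Theorem 4.1 there is no obstruction. Theorem 3.2 therefore gives $\bar x\in\widehat S$ such that

$$\langle T(\bar x),y-\bar x\rangle\ge0\quad\text{for all }y\in S. \tag{5.1}$$

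Suppose that $\bar x\notin S$. Normalize $f(\bar x)=0$, and let $F,J,y,i$ be as in Lemma 5.1(ii).

*Step 1. Reduction to a plane.* Choose $w\in S\cap F$. Then $f(w)\ne0$. By convexity and continuity, each $f_j$ is either constant on $[\bar x,w]$ or strictly decreasing on an initial part of this segment, and the second case occurs for some $j$. Choose $b\in(\bar x,w]$ so that each $f_j$ is constant or strictly decreasing on $[\bar x,b]$.

Put $x=(\bar x+b)/2$ and $d=b-x$. Then $f(b)-f(x)\in-C_0$. Strict monotonicity and (5.1) give

$$\langle T(x),d\rangle>\langle T(\bar x),d\rangle\ge0. \tag{5.2}$$

The convex function $f_i$ vanishes on $[\bar x,b]$ and is negative at $y$, so $y$ is not on the line through $\bar x$ and $b$. Thus $\Delta_0=\operatorname{co}\{\bar x,b,y\}$ is a triangle, and

$$f_i<0\quad\text{on }\Delta_0\setminus[\bar x,b]. \tag{5.3}$$

From now on we work in the plane of $\Delta_0$. Its direction space is spanned by differences of points of $K$. By (V), the restriction of $T(z)$ to this space therefore depends continuously on $z$.

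*Step 2. Domination near $x$.* By (5.2), we can choose $y'\in(b,y)$ with $\langle T(x),y'-x\rangle>0$. Let $\Delta_1=\operatorname{co}\{x,b,y'\}$. Then $x\notin S(\Delta_1)$, and $\langle T(x),\cdot-x\rangle\ge0$ on $\Delta_1$. Statement (b) and Lemma 4.2 imply that

$$x\notin\operatorname{cl}S(\Delta_1). \tag{5.4}$$

Take $z_k\in\operatorname{ri}\Delta_1\subseteq\operatorname{ri}\Delta_0$ with $z_k\to x$, and choose $w_k\in S(\Delta_1)$ with $f(w_k)\le f(z_k)$. After passing to a subsequence, $w_k\to w_\infty$, and $w_\infty\ne x$ by (5.4).

Since $f(w_\infty)\le f(x)\le0$, we have $w_\infty\in F$, so $f_i(w_\infty)=0$. By (5.3), $w_\infty\in(x,b]$. It follows from (5.4) and (5.2) that, for large $k$,

$$\psi(z_k,w_k)\in-C_0,\qquad\langle T(z_k),w_k-z_k\rangle>0. \tag{5.5}$$

*Step 3. A triangle without solutions.* By (5.2), the line $\{\langle T(x),\cdot-x\rangle=0\}$ crosses the side $[\bar x,b]$ transversally at its midpoint. It therefore contains a point $p\in\operatorname{ri}\Delta_0$. For large $k$, define

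$$\pi_k(\xi)=\xi-\frac{\langle T(z_k),\xi-z_k\rangle}{\langle T(z_k),d\rangle}\,d,\qquad p_k=\pi_k(p),\qquad q_k=\pi_k(x).$$

Then $p_k\to p$ and $q_k\to x$. Hence, eventually, $p_k\in\operatorname{ri}\Delta_0$ and $q_k\in[\bar x,b]$.

The points $p_k,z_k,q_k$ lie on the line $\{\langle T(z_k),\cdot-z_k\rangle=0\}$. Let $h$ be the barycentric coordinate of the vertex $y$ in $\Delta_0$. For large $k$,

$$0=h(q_k)<h(z_k)<h(p)=h(p_k),$$

so $z_k\in(p_k,q_k)$.

As $f_i(p)<0=f_i(x)$, eventually $f_i(p_k)<f_i(z_k)$. Thus $\psi(z_k,p_k)\notin C$. By (5.3) and Lemma 5.1(i), some $j\in J$ satisfies $f_j(z_k)>0=f_j(q_k)$. Thus $\psi(z_k,q_k)\notin C$.

Together with (5.5), this shows that $z_k,p_k,q_k,w_k$ satisfy (4.1) with $a=T(z_k)$. Lemma 4.3 now contradicts (b). Therefore $\bar x\in S$, and by (5.1) it is a solution. $\square$

For differentiable criteria, the absence of obstructions can be verified pointwise.

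**Proposition 5.1.** *Let $X=\mathbb R^n$, $G=\{c^*>0\}$, and let $f$ be differentiable on a neighbourhood of $K$. Suppose that for each $x\in K$ there is $a\in\mathbb R^n$ with $c^*\Phi(x,y)\ge\langle a,y-x\rangle$ for all $y\in K$, and such that one of the following holds:*

- (i) *$a$ is a nonnegative combination of $\nabla f_1(x),\dots,\nabla f_m(x)$;*
- (ii) *there are no $d\perp a$ and indices $i,j$ with $\langle\nabla f_i(x),d\rangle<0<\langle\nabla f_j(x),d\rangle$.*

*Then there is no obstruction.*

*Proof.* Given an obstruction, take $p,q$ from Lemma 4.1. By convexity, $\langle\nabla f_j(x),w-x\rangle\le0$ for all $j$, whereas $\langle a,w-x\rangle>0$. So (i) fails.

Also, $f_i(p)<f_i(x)$ and $f_j(q)<f_j(x)$ for some $i,j$. Since $x\in(p,q)$, the direction $d=p-x$ violates (ii). $\square$

We close with an example in which $S$ is not convex.

**Example 5.1.** Let $K$ be the closed unit disc in $\mathbb R^2$ and $f(x)=x$. Then $S=\{x\mid\|x\|=1,\ x\le0\}$ is a quarter circle, and (1.1) fails. Let $\Phi(x,y)=\langle T(x),y-x\rangle(1,1)$, where $T:K\to\mathbb R^2$ is any continuous map. We claim that there is no obstruction if and only if

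$$T(K)\cap(-\operatorname{int}\mathbb R^2_+)=\emptyset. \tag{5.6}$$

Under (5.6), either $T(x)\ge0$, or $T(x)\ne0$ and $T_1(x)T_2(x)\le0$. These alternatives give (i) and (ii) of Proposition 5.1, respectively.

If (5.6) fails, then $T(x)\in-\operatorname{int}\mathbb R_+^2$ at some interior point $x$. For small $\varepsilon,\delta>0$, the points

$$u=x+\varepsilon(-\delta,1),\qquad v=x+\varepsilon(1,-\delta),\qquad w=x-\varepsilon(1,1)$$

form an obstruction with $x$. This proves the claim.

By Theorem 5.1, condition (5.6) guarantees a solution on every nonempty compact convex subset of $K$. By Theorem 5.2, it is also necessary for this when $T$ is strictly monotone.

The map $T(x)=x+(1,1)$ satisfies (5.6), although each of the efficient points $(-1,0)$ and $(0,-1)$ improves on the other at the upper level. Thus $S$ is nonconvex and the upper level has a cycle in $S$.

For $T(x)=x$, there is no solution on $K$, because $\langle x,y-x\rangle<0$ for distinct $x,y\in S$. Hence (1.1) cannot simply be deleted from [5, Theorem 3.2]. On every segment, the efficient set is an endpoint or the whole segment, so the problem there is solvable. Triangles therefore cannot be replaced by segments in Theorem 5.2.
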